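# Do local bandwidths saturate?

Claude

*Autonomous unpublished manuscript*

With a constant bandwidth, a non-negative kernel cannot estimate a non-constant periodic function of $d$ variables faster than $n^{-2/(4+d)}$ in $L_p$ norm. We ask what remains of this saturation phenomenon when the bandwidth varies arbitrarily from point to point. We work in the periodic white noise model, with a bounded, compactly supported, radially non-increasing kernel. The bandwidths tend uniformly to zero, and are either non-random or chosen from the data on the dyadic grid. For $1+4/d<p<\infty$, we prove that $f\in L_p$ can be estimated at the above rate if and only if it belongs to the Sobolev space $W^2_q$, $q=pd/(4+d)$. In this range, the classical formula for the risk of the best non-random local bandwidth holds with no smoothness assumption. For $p=1+4/d$, it is necessary that $\Delta f$ be a measure, and this is sufficient if $d\leq 3$. For smaller $p$ there is no saturation. In that case, and also for every $p$ as soon as the rate is slowed by a factor tending to infinity, non-random local bandwidths attain the rate on functions with no positive Besov smoothness.

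*Keywords:* local bandwidth; maxisets; mean value property; oracles; saturation classes

## 1. Introduction

Kerkyacharian and Picard (2002) proposed judging a statistical procedure by its maxiset, the set of all functions that it estimates at a given rate. Their model was the saturation class of approximation theory. The standard example is smoothing by a non-negative symmetric kernel of bandwidth $h$. For $1<p<\infty$, the $L_p$ error on a periodic function is $o(h^2)$ only for constants, and is $O(h^2)$ exactly on $W^2_p$ (Butzer and Nessel 1971).

The methods for which maxisets were designed, however, let the bandwidth depend on the point. For these, there is a large supply of direct theorems. For smooth $f$, the best local bandwidth and its risk are given by a classical calculation (see Müller and Stadtmüller 1987; Terrell and Scott 1992). Lepski *et al.* (1997) and Goldenshluger and Nemirovski (1997) showed that data-driven local bandwidths retain the usual rates, up to logarithms, when the derivatives are much less integrable than the loss would suggest. Kerkyacharian and Picard (2002) deduced from a local oracle inequality that the maxiset of Lepski's procedure contains a weak Besov body. Inverse theorems have been obtained for specified procedures, for instance by Autin (2008) for a tree rule and by Bertin and Rivoirard (2009) for global bandwidths in sup-norm.

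Here we put the question to the method as a whole: *which functions can be estimated at the saturation rate by some local bandwidth?* The bandwidth may be as irregular as one likes, and may be supplied by an oracle who knows $f$. We are not aware of any earlier inverse theorem in this generality.

There is good reason to doubt that the answer is a smoothness class. The bias at a point is not monotone in the bandwidth, and an oracle can select a bandwidth at which it happens to vanish (Hazelton 1998; Sain and Scott 2002). No data-driven rule can imitate such an oracle in general (Devroye and Lugosi 2000). Local oracle inequalities avoid the difficulty by replacing the bias with a monotone envelope. We shall see that the doubt is justified at every rate slower than the saturation rate: accidental cancellations then allow the oracle to estimate extremely rough functions.

Our main result is that, at the saturation rate itself and for $p\geq1+4/d$, these cancellations are of no help. The normalized risk is asymptotically bounded below by a multiple of $\int|\Delta f|^q$, $q=pd/(4+d)$, for every $f\in L_p$. Thus, when $p>1+4/d$, localizing the bandwidth divides the integrability exponent of the saturation class by exactly $1+4/d$. For quadratic loss, local bandwidths saturate if and only if $d\geq4$.

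The proof is potential-theoretic. From a bandwidth with small risk we build a barrier which, when added to $f$ or to $-f$, gives a function satisfying the submean inequality for *one* radius at each point. We then show that $L_1$ limits of such functions are subharmonic when the radii tend to zero.

Section 2 contains the definitions and the results. In Section 3 we reduce the positive results to a direct and an inverse inequality for a deterministic functional. The counterexamples are built in Section 4. Section 5 makes the comparison with weak Besov bodies and Lepski's procedure. The inverse inequality is proved in Section 6.

## 2. Ideal maxisets

### 2.1. White noise model: local bandwidths

Functions on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ are identified with periodic functions on $\mathbb R^d$. Fix $1\leq p<\infty$. For $f\in L_p(\mathbb T^d)$, we observe

$$dY^n_t=f(t)\,dt+n^{-1/2}dW_t,\qquad t\in\mathbb T^d.$$

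Throughout, the kernel $K$ is a bounded probability density on $\mathbb R^d$, which vanishes outside the open unit ball and is a non-increasing function of $|x|$. The uniform, Epanechnikov and biweight kernels are examples. We write $K_h=h^{-d}K(\cdot/h)$, use the same notation for other kernels, and put

$$E_hf=K_h*f,\qquad \hat E^n_h(x)=\int K_h(x-t)\,dY^n_t .$$

For $h\leq1/4$, the variable $\hat E_h^n(x)$ is Gaussian with mean $E_hf(x)$ and variance $\|K\|_2^2/(nh^d)$. The letters $c,C$ denote positive constants depending only on $K,p,d$.

**Definition 1.** *A local bandwidth procedure is a sequence $\hat f_n(x)=\hat E^n_{h_n(x)}(x)$, where $0<h_n(x)\leq H_n\leq1/4$ for some numerical sequence $H_n\to0$, and where $h_n$ is*

- *either a non-random measurable function,*
- *or a jointly measurable random function with values in $\{2^{-j},\ j\geq2\}$.*

No regularity in $x$ is required, and $H_n$ may tend to zero arbitrarily slowly. The maxiset of such a procedure, for the rate $\alpha_n$ and the constant $T$, is

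$$MS(\hat f_n,p,\alpha_n)(T)=\Big\{f\in L_p,\ \sup_n\alpha_n^{-1}\,\mathrm E\|\hat f_n-f\|_p^p\leq T\Big\}.$$

**Definition 2.** *The ideal maxiset $MS^*(p,\alpha_n)$ is the union of the sets $MS(\hat f_n,p,\alpha_n)(T)$ over all $T$ and all local bandwidth procedures.*

Taking this union amounts to letting an oracle choose the procedure for each $f$.

### 2.2. The saturation class

Let

$$\alpha_n^*=n^{-2p/(4+d)},\qquad q=\frac{pd}{4+d},\qquad \kappa=\frac1{2d}\int|x|^2K(x)\,dx.$$

Thus $q\geq1$ means $p\geq1+4/d$. The Laplacian is taken in the sense of distributions. For $q>1$, we set $\mathcal N(f)=\int_{\mathbb T^d}|\Delta f|^q$ if $\Delta f\in L_q$. For $q=1$, we let $\mathcal N(f)$ be the total variation of $\Delta f$ if $\Delta f$ is a measure. In the remaining cases $\mathcal N(f)=\infty$. For $q>1$, the Calderón–Zygmund inequality shows that $\mathcal N(f)<\infty$ if and only if $f\in W^2_q$.

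**Theorem 1.** *Let $q\geq1$. For every local bandwidth procedure and every $f\in L_p$,*

$$\liminf_{n\to\infty}\,(\alpha_n^*)^{-1}\,\mathrm E\|\hat f_n-f\|_p^p\geq c\,\mathcal N(f).$$

*In particular, if the risk is $o(\alpha_n^*)$ along a subsequence, then $f$ is constant.*

**Theorem 2.** *If $q>1$, then*

$$MS^*(p,\alpha_n^*)=L_p\cap W_q^2 .$$

*If $q=1$ and $d\leq3$, then $MS^*(p,\alpha_n^*)$ is the set of $f\in L_p$ such that $\Delta f$ is a measure. In both cases, every member of the set is estimated at the rate $\alpha_n^*$ by some non-random dyadic bandwidth.*

The constant can be identified for the best non-random bandwidth, whose risk is

$$R_n(f,H)=\int_{\mathbb T^d}\inf_{0<h\leq H}\mathrm E|\hat E_h^n(x)-f(x)|^p\,dx .$$

**Theorem 3.** *Let $q>1$, $H_n\to0$ and $n^{1/(4+d)}H_n\to\infty$. For every $f\in L_p$,*

$$\lim_{n\to\infty}(\alpha_n^*)^{-1}R_n(f,H_n)=C_*\,\mathcal N(f)\in[0,\infty],$$

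*where $C_*=\inf_{u>0}\mathrm E\big|\kappa u^2+\|K\|_2u^{-d/2}\xi\big|^p$ and $\xi$ is standard normal.*

**Remarks.** On the circle, the saturation class is $W^2_{p/5}$ for $p>5$. For $p=5$ it consists of the functions whose derivative has bounded variation. For quadratic loss and $d\geq5$, it is $W^2_{2d/(4+d)}$. When $q=1$ and $d\geq4$, we prove only the necessary condition given by Theorem 1.

For smooth $f$, Theorem 3 is the classical calculation mentioned in the Introduction. Its content is that the formula cannot fail: the left-hand side detects whether $\Delta f$ belongs to $L_q$. In this respect it resembles the limiting formula of Brezis *et al.* (2021) for Sobolev norms. There, however, large differences are counted at all scales, whereas here only one scale, the most favourable, is seen at each point.

### 2.3. Smaller exponents and slower rates

We call a continuous function *piecewise affine* if it is affine on each piece of a finite partition of the unit cube into polyhedra. We call $f$ *rough* if there is no $s>0$ such that $\|f(\cdot+z)-f\|_1=O(|z|^s)$ as $z\to0$. A rough function belongs to none of the Besov spaces $B_{s,r,\infty}$, $s>0$, $r\geq1$.

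**Theorem 4.** (i) *If $q<1$, each continuous piecewise affine function is estimated with risk $o(\alpha_n^*)$ by some local bandwidth procedure.*

(ii) *Suppose either that $q<1$ and $\alpha_n=\alpha_n^*$, or that $p\geq 1$ is arbitrary and $\alpha_n/\alpha_n^*\to\infty$. Then $MS^*(p,\alpha_n)$ contains a rough continuous function.*

**Remarks.** By Theorems 1 and 4(i), the question in the title has a positive answer exactly when $p\geq1+4/d$. Part (ii) shows how sensitive Theorem 2 is to the rate: multiplying $\alpha_n^*$ by $\log\log n$ already admits rough functions. The bandwidths used in (ii) are non-random, and are not restricted to the dyadic grid. The same construction shows that the condition $H_n\to0$ cannot be omitted from Theorem 1.

## 3. The local oracle and ideal maxisets

### 3.1. From risks to a deterministic functional

For $\lambda>0$ and $0<H\leq1/4$, let

$$e_\lambda(f;h,x)=|E_hf(x)-f(x)|+\lambda h^{-d/2},\qquad \Phi_{\lambda,H}f(x)=\inf_{0<h\leq H}e_\lambda(f;h,x).$$

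Since $K$ is bounded and almost everywhere continuous, $h\mapsto E_hf(x)$ is continuous for each $x$. Infima over intervals of bandwidths can therefore be restricted to rational $h$. They are measurable in $x$, and some measurable bandwidth attains $\Phi_{\lambda,H}f$ within a factor 2. We put

$$\lambda_n=n^{-1/2},\qquad\text{so that}\qquad \alpha_n^*=\lambda_n^{p-q}.$$

**Lemma 1.** *For non-random $h\leq1/4$,*

$$c\,e_{\lambda_n}(f;h,x)^p\leq \mathrm E|\hat E^n_h(x)-f(x)|^p\leq C\,e_{\lambda_n}(f;h,x)^p. \tag{1}$$

*Moreover,*

$$\mathrm E\inf_{j:\,2^{-j}\leq H}|\hat E^n_{2^{-j}}(x)-f(x)|^p\geq c\,\Phi_{\lambda_n,H}f(x)^p. \tag{2}$$

**Proof.** Inequality (1) holds because $(\mathrm E|b+\sigma\xi|^p)^{1/p}$ is a norm in $(b,\sigma)$.

For (2), let $X_j=\hat E^n_{2^{-j}}(x)-f(x)$ have mean $b_j$ and standard deviation $\sigma_j$. Put $m=\inf_j(|b_j|+\sigma_j)$, so that $m\geq c\,\Phi_{\lambda_n,H}f(x)$, and let $\epsilon\leq1/4$. If $\sigma_j\geq m/2$, then $\mathrm P(|X_j|\leq\epsilon m)\leq\epsilon m/\sigma_j$. If $\sigma_j<m/2$, then $|b_j|\geq m/2$, and on $[-\epsilon m,\epsilon m]$ the density of $X_j$ is at most

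$$\sigma_j^{-1}\exp\{-m^2/(32\sigma_j^2)\}\leq C\sigma_j/m^2.$$

As $(\sigma_j)$ is geometric,

$$\sum_j\mathrm P(|X_j|\leq\epsilon m)\leq C\epsilon\sum_j\min\Big(\frac m{\sigma_j},\frac{\sigma_j}m\Big)\leq C\epsilon .$$

For a sufficiently small fixed $\epsilon$, we obtain $\inf_j|X_j|\geq\epsilon m$ with probability at least $1/2$. □

### 3.2. The potential of the kernel

Let $\omega_d$ be the area of the unit sphere, with $\omega_1=2$, and define

$$P(x)=\int_{|x|}^\infty\frac1{\omega_ds^{d-1}}\Big(\int_{|y|>s}K(y)\,dy\Big)ds .$$

This function is non-negative, radially non-increasing and supported in the unit ball, where it is bounded by $\omega_d^{-1}\int_{|x|}^1s^{1-d}ds$. The flux of $\nabla P$ through the sphere of radius $s$ is $\int_{|y|<s}K-1$. Hence $\Delta P=K-\delta_0$, and testing against $|x|^2$ gives $\int P=\kappa$. Consequently, whenever $u$ is locally integrable and $\Delta u$ is a Radon measure,

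$$E_hu-u=h^2P_h*\Delta u\quad\text{a.e.} \tag{3}$$

Let $M$ be the Hardy–Littlewood maximal operator. If $\Delta f\in L_q$, $q>1$, the standard properties of radially non-increasing kernels (Stein 1970, Chapter III, Theorem 2) give, for almost every $x$,

$$\sup_hh^{-2}|E_hf(x)-f(x)|\leq\kappa M(\Delta f)(x),\qquad \lim_{h\to0}h^{-2}(E_hf(x)-f(x))=\kappa\Delta f(x). \tag{4}$$

Here (3) is used for rational $h$, and continuity in $h$ for the other values.

### 3.3. Direct and inverse inequalities

**Proposition 1.** *Suppose that $q>1$, or that $q=1$ and $d\leq3$. If $\mathcal N(f)<\infty$, then for all $\lambda>0$ and $H\leq1/4$ there is a measurable dyadic bandwidth $h(x)\leq H$ such that*

$$\int_{\mathbb T^d}e_\lambda(f;h(x),x)^p\,dx\leq C\lambda^{p-q}\mathcal N(f)+C(\lambda H^{-d/2})^p .$$

**Proposition 2.** *Let $q\geq1$, $f\in L_p$ and $H_n\to0$. Then*

$$\mathcal N(f)\leq C\liminf_{n\to\infty}\lambda_n^{q-p}\int_{\mathbb T^d}(\Phi_{\lambda_n,H_n}f)^p .$$

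**Remark.** Proposition 2 is the heart of the paper, and is proved in Section 6. Proposition 1 uses known ideas. The maximal function argument is that of Goldenshluger and Nemirovski (1997), and the counting argument for $q=1$ is of the kind used by Cohen *et al.* (2003).

**Proof of Proposition 1.** If $q>1$, let $h(x)$ be the largest dyadic number $h\leq H$ such that $h^2M(\Delta f)(x)\leq\lambda h^{-d/2}$. By (4),

$$e_\lambda(f;h(x),x)^p\leq C(\lambda h(x)^{-d/2})^p\leq C\lambda^{p-q}M(\Delta f)(x)^q+C(\lambda H^{-d/2})^p. \tag{5}$$

The maximal theorem concludes this case.

Now let $q=1$ and $d\leq3$. Then $p=1+4/d$, and the bound on $P$ shows that $P\in L_p$. For a dyadic cube $Q$ of side $\ell\leq H$, put $m(Q)=\lambda\ell^{d/2-2}$. Call $Q$ *heavy* if $|\Delta f|(3Q)>m(Q)$, where $3Q$ is the concentric cube of side $3\ell$. Since $d<4$, there are finitely many heavy cubes. The maximal non-heavy cubes therefore partition the torus, and on each of them we take $h=\ell$. By (3) and Minkowski's inequality,

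$$\|E_\ell f-f\|_{L_p(Q)}\leq|\Delta f|(3Q)\,\ell^{2-d+d/p}\|P\|_p\leq C\lambda\ell^{d/p-d/2}.$$

Hence

$$\int_Qe_\lambda(f;\ell,x)^p\,dx\leq C|Q|(\lambda\ell^{-d/2})^p=C\lambda^{p-1}m(Q).$$

The cubes of the largest permitted size contribute at most $C(\lambda H^{-d/2})^p$. Every other cube of the partition has a heavy parent. So it is enough to prove that

$$\sum_{Q\text{ heavy}}m(Q)\leq C\mathcal N(f).$$

Go through the heavy cubes in order of increasing side, and select a cube if its triple is disjoint from the triples already selected. For each heavy $Q$, the cube $3Q$ meets $3Q'$ for some selected $Q'$ that is no larger than $Q$. For a given $Q'$, there are at most $C$ such cubes $Q$ of each size, and $m(Q)$ decreases geometrically as the size increases. The sum is thus at most

$$C\sum_{Q'}m(Q')\leq C\sum_{Q'}|\Delta f|(3Q')\leq C\mathcal N(f).\qquad\square$$

**Proof of Theorems 1 and 2.** By Lemma 1, any local bandwidth procedure has risk at least $c\int(\Phi_{\lambda_n,H_n}f)^p$. Proposition 2 gives Theorem 1, and hence the necessity of the conditions in Theorem 2. Sufficiency follows from (1) and Proposition 1, with $\lambda=\lambda_n$ and $H=n^{-1/(4+d)}/4$. □

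**Proof of Theorem 3.** If $\mathcal N(f)=\infty$, we apply (1) and Proposition 2. Suppose that $\mathcal N(f)<\infty$, and let

$$\Lambda(D,u)=\mathrm E\big|\kappa Du^2+\|K\|_2u^{-d/2}\xi\big|^p,\qquad D\geq0,\ u>0.$$

This is non-decreasing in $D$, and $\inf_u\Lambda(D,u)=C_*D^q$ by scaling. Fix $x$ satisfying (4), and $\epsilon>0$. Substitute $h=un^{-1/(4+d)}$. Since $H_n\to0$, for large $n$ the integrand of $(\alpha_n^*)^{-1}R_n(f,H_n)$ at $x$ lies between

$$\inf_{u>0}\Lambda\big((|\Delta f(x)|-\epsilon)_+,u\big)\qquad\text{and}\qquad\inf_{0<u\leq n^{1/(4+d)}H_n}\Lambda\big(|\Delta f(x)|+\epsilon,u\big).$$

It therefore converges to $C_*|\Delta f(x)|^q$. By (1) and (5), it is eventually dominated by the integrable function $CM(\Delta f)^q+C$. □

## 4. Rough functions in ideal maxisets

In this section we write $h_*=n^{-1/(4+d)}$, so that $\lambda_nh_*^{-d/2}=h_*^2$ and $h_*^{2p}=\alpha_n^*$. By Section 3.1, a bound on $\int(\Phi_{\lambda_n,H_n}f)^p$ with $H_n\to0$ gives the same bound, up to a constant, on the risk of a procedure with non-random bandwidth. It is enough to consider large $n$.

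### 4.1. Piecewise affine functions

**Lemma 2.** *Let $q<1$, let $g$ be continuous and piecewise affine, and let $h_*\leq H_n\to0$. For every measurable $A\subset\mathbb T^d$,*

$$\int_A(\Phi_{\lambda_n,H_n}g)^p\leq|A|(\lambda_nH_n^{-d/2})^p+o(\alpha_n^*).$$

**Proof.** Let $t(x)$ be the distance from $x$ to the boundaries of the pieces. The bias at $x$ vanishes for $h\leq t(x)$. Where $t(x)\geq H_n$, we take $h=H_n$.

Elsewhere we take $h=\max(t(x),\tau)$, with $\tau=n^{-1/(2+d)}\leq h_*$. As $g$ is Lipschitz and $\tau=\lambda_n\tau^{-d/2}$, we have $e_{\lambda_n}(g;h,x)\leq C_g\lambda_nh^{-d/2}$. Moreover, $h_*=\tau^{(2+d)/(4+d)}\leq h^{(2+d)/(4+d)}$, so that

$$(\lambda_nh^{-d/2})^p=\alpha_n^*(h_*/h)^{dp/2}\leq\alpha_n^*h^{-q}\leq\alpha_n^*\,t(x)^{-q}.$$

Since $q<1$, the function $t^{-q}$ is integrable, and its integral over $\{t<H_n\}$ tends to zero. □

Theorem 4(i) follows on choosing $H_n\to0$ with $H_n/h_*\to\infty$.

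### 4.2. Oscillations hidden by zero-bias bandwidths

We now use the cancellation observed by Hazelton (1998) and Sain and Scott (2002). A change of sign of the bias survives any uniformly small perturbation of the function, however fast this perturbation oscillates.

**Proof of Theorem 4(ii).** Choose $b\in(0,1)$ such that $K>0$ on $B(0,b)$, and put $a=b/2$. Take non-zero smooth functions $\gamma_1,\gamma_2\geq0$ with compact supports in $\{0<|x|<ab\}$ and $\{a<|x|<b\}$ respectively. For small $\epsilon>0$, the function $\gamma=\epsilon\gamma_1-\gamma_2$ satisfies $E_a\gamma(0)>\gamma(0)>E_1\gamma(0)$. Hence there are $\delta>0$ and $\rho\in(0,1)$ such that

$$E_a\gamma-\gamma\geq\delta,\qquad E_1\gamma-\gamma\leq-\delta\qquad\text{on }B(0,\rho).$$

Take disjoint balls $B(x_k,3s_k)$, $k\geq1$, in the torus, with $1/8\geq s_k\downarrow0$. Put

$$g_0=\sum_{k\geq1}s_k^3\,\gamma\Big(\frac{\cdot-x_k}{s_k}\Big),\qquad B_k=B(x_k,\rho s_k).$$

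The function $g_0$ is of class $C^2$.

For $k\geq1$, let $g_k$ be a sum of identical non-negative bumps of height $\delta s_k^3/3$, supported in the cubes of side $2\ell_k$ centred at the points of $4\ell_k\mathbb Z^d\cap B(x_k,\rho s_k/4)$. We use dilates of a fixed smooth bump if $\alpha_n/\alpha_n^*\to\infty$, and pyramids in the other case. As $\ell_k\to0$, the norm $\|g_k\|_1$ stays bounded away from zero. We may therefore fix $\ell_k$ so small that $g_k$ is supported in $B(x_k,\rho s_k/2)$, that $2\ell_k<\rho s_k/2$, and that $\|g_k\|_1\geq(2\ell_k)^{1/k}$.

Let $f=\sum_{k\geq0}g_k$, which is continuous, and $z_k=(2\ell_k,0,\dots,0)$. Where $g_k(x)>0$, we have $(f-g_0)(x+z_k)=0$. Thus

$$\|(f-g_0)(\cdot+z_k)-(f-g_0)\|_1\geq|z_k|^{1/k},$$

and $f$ is rough.

We turn to the risk. If $l\geq1$ and $x\notin B_l$, then $g_l$ affects the bias at $x$ only if $h>\rho s_l/2$, in which case $\|g_l\|_\infty\leq Ch^2$. As the supports are disjoint, for all $h$ and $x$,

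$$|E_hf(x)-f(x)|\leq Ch^2+\sum_{k\geq1}1_{B_k}(x)\,|E_hg_k(x)-g_k(x)|. \tag{6}$$

In particular, $\Phi_{\lambda_n,h_*}f\leq Ch_*^2$ outside the balls $B_k$. We claim that also

$$\Phi_{\lambda_n,H}f\leq Ch_*^2\quad\text{on }B_k,\qquad\text{whenever }H\geq\max(h_*,s_k). \tag{7}$$

If $as_k<h_*$, this follows from (6) with $h=h_*$, because $\|g_k\|_\infty\leq Ch_*^2$. Suppose that $as_k\geq h_*$, and let $x\in B_k$. The bias $E_hf(x)-f(x)$ is at least $\delta s_k^3/3$ for $h=as_k$, and at most $-\delta s_k^3/3$ for $h=s_k$. It vanishes at some intermediate $h$, for which $\lambda_nh^{-d/2}\leq h_*^2$. This proves (7).

Since $H_n$ must tend to zero, (7) can only be used temporarily on each ball. However, for each fixed $k$, (6) gives

$$\int_{B_k}(\Phi_{\lambda_n,h_*}f)^p\leq C|B_k|\alpha_n^*+C\int_{B_k}(\Phi_{\lambda_n,h_*}g_k)^p\leq C|B_k|\alpha_n^*+\epsilon_{k,n}\alpha_n, \tag{8}$$

where $0\leq\epsilon_{k,n}\to0$ as $n\to\infty$. Indeed, for pyramids we apply Lemma 2. For smooth bumps, the integral involving $g_k$ is $O(\alpha_n^*)=o(\alpha_n)$.

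Choose $k_n\to\infty$ so slowly that $\sum_{k<k_n}\epsilon_{k,n}\leq1$, and let $H_n=\max(h_*,s_{k_n})$. Using (8) for $k<k_n$ and (7) for $k\geq k_n$, we obtain $\int(\Phi_{\lambda_n,H_n}f)^p=O(\alpha_n)$. □

**Remark.** With the fixed ceiling $H=s_1$, inequality (7) applies to all $k$. The rough function $f$ is then estimated at the rate $\alpha_n^*$, whatever the value of $p$. This is why Definition 1 requires $H_n\to0$.

## 5. Comparison with weak Besov bodies and Lepski's procedure

Let $d=1$. In their local oracle inequality for bandwidth selection, Kerkyacharian and Picard (2002) use a constant multiple of the monotone functional

$$\tilde F(f)(j,x)=\sup_{j'\geq j}2^{-j'/2}|E_{2^{-j'}}f(x)-f(x)|.$$

The associated weak Besov body is

$$\mathcal W(\tilde F)(p,q)=\Big\{f\in L_p,\ \sup_{\lambda>0}\lambda^q\sum_{j\geq0}2^{jp/2}\,|\{x,\ \tilde F(f)(j,x)>\lambda\}|<\infty\Big\}.$$

In their Section 3.1.2, they point out that something may be lost when the true oracle is replaced by a monotone one. At the saturation rate, with $p>5$, no function is lost.

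**Proposition 3.** *For $d=1$ and $p>5$,*

$$\mathcal W(\tilde F)(p,p/5)=W^2_{p/5}=MS^*(p,n^{-2p/5}).$$

**Proof.** The second equality is Theorem 2. If $f\in W_q^2$, $q=p/5$, then (4) gives $\tilde F(f)(j,x)\leq\kappa2^{-5j/2}Mf''(x)$. Hence

$$\sum_j2^{jp/2}1\{\tilde F(f)(j,x)>\lambda\}\leq C\lambda^{-q}Mf''(x)^q,$$

and integration shows that $f\in\mathcal W(\tilde F)(p,q)$.

Conversely, let $f\in\mathcal W(\tilde F)(p,q)$. For large $n$, define $j_n$ by $2^{j_n}\leq n^{1/5}<2^{j_n+1}$. Let $j(x)$ be the least $j\geq j_n$ with $\tilde F(f)(j,x)\leq\lambda_n$, which is finite almost everywhere. Then $\Phi_{\lambda_n,2^{-j_n}}f(x)\leq2\lambda_n2^{j(x)/2}$, and

$$\int2^{j(x)p/2}dx\leq2^{j_np/2}+\sum_{j\geq0}2^{(j+1)p/2}|\{\tilde F(f)(j,\cdot)>\lambda_n\}|=O(\lambda_n^{-q}).$$

Proposition 2 gives $f\in W^2_q$. □

Functions in $W^2_{p/5}$ are Lipschitz, so they satisfy the minimal regularity condition of Kerkyacharian and Picard (2002, Propositions 3 and 5, with $\alpha=4/5$ and $\beta=2$). By those propositions, Lepski's procedure with a sufficiently large threshold constant estimates them at the rate $(\log n/n)^{2p/5}$. Thus, for $p>5$, any function estimated at the rate $n^{-2p/5}$ by some local bandwidth procedure is estimated by this single procedure at the same rate, with $n$ replaced by $n/\log n$.

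## 6. The inverse inequality

With a constant bandwidth, one proves saturation by moving the operator $h^{-2}(E_h-I)$ onto a test function. With an irregular $h(x)$, the adjoint operator is no longer close to a multiple of the Laplacian. We rely instead on comparison principles, whose use for positive operators goes back to Bajšanski and Bojanić (1964).

**Definition 3.** *Let $0<a<H$. A locally integrable function $w$ on $\mathbb R^d$ is $(a,H)$-submedian if, for almost every $x$, there is $h(x)\in[a,H]$ such that $w(x)\leq E_{h(x)}w(x)$.*

Proposition 2 is a consequence of the next two results.

**Proposition 4.** *Let $q\geq1$, $f\in L_p$, $\lambda>0$, $0<a<H\leq1/4$ and $\phi(x)=\inf_{a\leq h\leq H}e_\lambda(f;h,x)$. There are non-negative periodic functions $\Psi$ and $G$ such that*

$$\Psi\leq4\phi,\qquad\int_{\mathbb T^d}G^q\leq C\lambda^{q-p}\int_{\mathbb T^d}\phi^p,$$

*and such that both functions $2(v-\Psi)\pm f$ are $(a,H)$-submedian whenever $v$ is a locally integrable solution of $\Delta v=G$ on $\mathbb R^d$.*

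**Proposition 5.** *Let $w_n$ be $(a_n,H_n)$-submedian, with $H_n\to0$. If $w_n\to w$ locally in $L_1$, then $\Delta w\geq0$.*

**Proof of Proposition 2.** Suppose that the lower limit is finite, and let $T$ be any larger number. As $a\downarrow0$, the infimum of $e_\lambda(f;h,x)$ over $[a,H]$ decreases to $\Phi_{\lambda,H}f(x)$, and it is dominated by $e_\lambda(f;H,\cdot)\in L_p$. So along a subsequence we can choose $a_n>0$ such that the corresponding functions $\phi_n$ satisfy $\int\phi_n^p\leq T\lambda_n^{p-q}$.

Proposition 4 provides $\Psi_n$ and $G_n$, with $\Psi_n\to0$ in $L_p$ and $\int G_n^q\leq CT$. Along a further subsequence, $G_n$ converges to some $G_\infty\geq0$. If $q>1$, the convergence is weak in $L_q$, and $\int G_\infty^q\leq CT$. If $q=1$, it is weak convergence of measures, and $G_\infty$ has mass at most $CT$.

Let $\Gamma\in L_1(\mathbb T^d)$ be the Green function of the torus, $\Delta\Gamma=\delta_0-1$, and put

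$$v_n(x)=\Gamma*G_n(x)+\frac{|x|^2}{2d}\int_{\mathbb T^d}G_n ,$$

the convolution being taken on the torus. Then $\Delta v_n=G_n$ on $\mathbb R^d$. Approximating $\Gamma$ in $L_1$ by continuous functions, we see that $v_n$ converges locally in $L_1$ to a function $v_\infty$ with $\Delta v_\infty=G_\infty$.

The submedian functions $2(v_n-\Psi_n)\pm f$ thus converge to $2v_\infty\pm f$. By Proposition 5, $2G_\infty\pm\Delta f\geq0$. Hence $\Delta f$ is a measure with $|\Delta f|\leq2G_\infty$, and $\mathcal N(f)\leq CT$. □

### 6.1. Construction of the barrier

The sets on which the bias is large may be scattered too finely to be seen by the potential $v$. The correction $\Psi$ takes care of them. The following lemma allows the averages of $\Psi$ to be absorbed in turn by $v$.

**Lemma 3.** *Let $\chi$ be the uniform probability density on $B(0,3)$. There is a constant $C_0$ such that*

$$K_h\leq C_0\,(h/r)^2\,P_h*\chi_r\qquad\text{for all }h\geq r>0 .$$

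**Proof.** By scaling, we may take $r=1$. We have to show that $\int_{B(x,3)}h^2P_h\geq cK_h(x)$ for $h\geq1$.

If $|x|<2$, the ball $B(x,3)$ contains $B(0,1)$. Since $P(z/h)\geq P(z)$, the integral is at least $\kappa h^{2-d}\geq\kappa K_h(x)/\|K\|_\infty$.

Now write $K(x)=k(|x|)$. From the definition of $P$ and the monotonicity of $k$, for $|z|\leq|x|$,

$$P(z)\geq\int_{|z|}^\infty\int_s^\infty k(u)\,du\,ds\geq\tfrac12(|x|-|z|)^2K(x).$$

Therefore $h^2P_h(z)\geq\frac12(|x|-|z|)^2K_h(x)$. If $|x|\geq2$, the unit ball centred at $x-2x/|x|$ is contained in $B(x,3)$, and its points satisfy $|z|\leq|x|-1$. Integration over this ball finishes the proof. □

**Proof of Proposition 4.** For $k\in\mathbb Z$, let

$$A_k=\{4^{k-1}\leq\phi<4^k\},\qquad r_k=(\lambda4^{-k})^{2/d},\qquad\theta_k=4^kr_k^{-2},\qquad\pi_k=\chi_{r_k}*1_{A_k}.$$

The periodic sets $A_k$ partition $\mathbb R^d$ up to a null set. Define

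$$\Psi=\sum_k4^k1_{A_k},\qquad G=C_0\sum_k\theta_k\pi_k.$$

Clearly $\Psi\leq4\phi$.

To bound $G$, note that $0\leq\pi_k\leq1$, that $(\theta_k)$ is geometric with ratio larger than 4, and that $\theta_k^q=\lambda^{q-p}4^{kp}$. Let $\Sigma=\sum_k\theta_k^q\pi_k$. Splitting the sum according to whether $\theta_k\leq\tau$ or not, we obtain

$$\sum_k\theta_k\pi_k\leq2\tau+\tau^{1-q}\Sigma\qquad\text{for all }\tau>0.$$

The choice $\tau=\Sigma^{1/q}$ gives $G^q\leq C\Sigma$, an inequality which is trivial where $\Sigma$ is zero or infinite. Since $\pi_k$ and $1_{A_k}$ have the same integral over the torus,

$$\int_{\mathbb T^d}G^q\leq C\lambda^{q-p}\int_{\mathbb T^d}\Psi^p\leq C\lambda^{q-p}\int_{\mathbb T^d}\phi^p.$$

Now let $x\in A_l$ be a point at which (3) holds for $v$ and all rational $h$. There is a rational $h\in[a,H]$ with $e_\lambda(f;h,x)<4^l$. For this $h$,

$$|E_hf(x)-f(x)|<4^l,\qquad h>r_l\geq r_k\quad\text{for all }k\geq l .$$

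The part of $\Psi$ with indices $k<l$ is bounded by $4^{l-1}$. To the other indices we apply Lemma 3:

$$E_h\Psi(x)\leq4^{l-1}+\sum_{k\geq l}4^kK_h*1_{A_k}(x)\leq4^{l-1}+h^2P_h*G(x)=4^{l-1}+E_hv(x)-v(x).$$

As $\Psi(x)=4^l$, this reads

$$E_h(v-\Psi)(x)-(v-\Psi)(x)\geq\tfrac34\,4^l.$$

For $w=2(v-\Psi)\pm f$, we conclude that $E_hw(x)-w(x)\geq\frac32\,4^l-4^l>0$. □

### 6.2. Limits of submedian functions

Functions with a one-radius mean value property have been much studied; see Veech (1973) and Hansen and Nadirashvili (1993). What we need is an estimate which is uniform over the choice of the radii. We start from an elementary maximum principle.

**Lemma 4.** *Let $U$ be a bounded open set, let $a>0$, and let $u$ be integrable and essentially bounded above on $U$. Suppose that, for almost every $x\in U$ with $u(x)>0$, there is $h\geq a$ such that $B(x,h)\subset U$ and $u(x)\leq E_hu(x)$. Then $u\leq0$ almost everywhere.*

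**Proof.** Take $R$ with $U\subset B(0,R)$, and put $u_\epsilon=u+\epsilon(|x|^2-R^2)$ for $\epsilon>0$. Suppose that $S=\operatorname{ess\,sup}u_\epsilon>0$. At almost every point where $u_\epsilon>0$, we have $u>0$, and so

$$u_\epsilon(x)\leq E_hu_\epsilon(x)-2d\kappa\epsilon h^2\leq S-2d\kappa\epsilon a^2 .$$

This contradicts the definition of $S$. Thus $u_\epsilon\leq0$, and we let $\epsilon\to0$. □

The proof of the next lemma follows the usual pattern of local maximum estimates for elliptic equations, namely a growth inequality followed by an iteration. The covering step is in the spirit of the density argument of Veech (1973).

**Lemma 5.** *If $w$ is $(a,H)$-submedian and $R\geq H$, then for every $y$,*

$$\operatorname*{ess\,sup}_{B(y,R)}w\leq CR^{-d}\int_{B(y,4R)}w_+ , \tag{9}$$

*where $C$ does not depend on $a$ or $H$.*

**Proof.** The function $w_+$ is also submedian. After a translation and a dilation, we may assume that $w\geq0$, $y=0$, $R=1$ and $H\leq1$. Put

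$$I=\int_{B(0,4)}w,\qquad S(r)=\operatorname*{ess\,sup}_{B(0,r)}w,$$

and suppose that $I>0$. The submedian property gives $S(3)\leq\|K\|_\infty a^{-d}I<\infty$. We shall prove that

$$S(r)\leq CI\rho^{-d}+\tfrac14S(r+2\rho)\qquad\text{for }1\leq r<r+2\rho\leq3. \tag{10}$$

Let $Z$ be the Bessel kernel of order 2, that is, the probability density satisfying $\Delta Z=Z-\delta_0$ (Stein 1970, Chapter V). Fix $0<\eta<|B(0,1)|$ so small that $4d\int_AZ\leq1/4$ whenever $|A|\leq\eta$.

For $\tau>0$, let $O$ be the union of all open balls $B(x,h)\subset B(0,4)$ such that

$$\|K\|_\infty h^{-d}\int_{B(x,h)}w>\tau.$$

By Vitali's covering lemma, $|O|\leq C_1I/\tau$. We take $\tau=C_1I/(\eta\rho^d)$, so that $|O|\leq\eta\rho^d$. In particular, any ball contained in $O$ has radius less than $\rho$. Hence, for almost every $x\in B(0,3)$,

$$w(x)>\tau\quad\Longrightarrow\quad B(x,h(x))\subset O\ \text{ and }\ h(x)<\rho. \tag{11}$$

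Consider the continuous non-negative function

$$\psi(x)=\rho^{-2}(|x|-r)_+^2+\zeta(x),\qquad\zeta=4d\,Z_\rho*1_O .$$

By the choice of $\eta$, we have $\zeta\leq1/4$. In the sense of distributions,

$$\rho^2\Delta\psi\leq2d+\zeta-4d\,1_O ,$$

so $\psi$ is superharmonic on $O$. Since $K$ is radial and non-negative, $E_h\psi(x)\leq\psi(x)$ whenever $B(x,h)\subset O$.

We apply Lemma 4 on $U=B(0,r+2\rho)$ to

$$u=w-\tau-S(r+2\rho)\,\psi .$$

At almost every $x\in U$ with $u(x)>0$, we have $w(x)>\tau$ and $\psi(x)<1$, whence $|x|<r+\rho$. By (11), $B(x,h(x))\subset U\cap O$, and therefore $u(x)\leq E_{h(x)}u(x)$. Lemma 4 gives $u\leq0$. As $\psi\leq1/4$ on $B(0,r)$, (10) follows.

Finally, let $\rho_i=(1-2^{-1/d})2^{-i/d}$, $r_0=1$ and $r_{i+1}=r_i+2\rho_i$, so that $r_i\uparrow3$. Iterating (10),

$$S(1)\leq CI\sum_{i<m}4^{-i}2^{i}+4^{-m}S(3).$$

We let $m\to\infty$. □

**Proof of Proposition 5.** As $K$ is radial, subtracting a harmonic polynomial from a submedian function leaves it submedian. We apply (9) to $w_n-b$, for a constant $b$, and pass to the limit. For all $y$, all $b$ and all $R>0$, we obtain

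$$\operatorname*{ess\,sup}_{B(y,R)}(w-b)\leq CR^{-d}\int_{B(y,4R)}(w-b)_+ .$$

The function

$$w^*(y)=\lim_{R\to0}\operatorname*{ess\,sup}_{B(y,R)}w$$

is therefore upper semicontinuous with values in $[-\infty,\infty)$. Taking $b=w(y)$, we see that $w^*=w$ at every Lebesgue point of $w$.

Let $B$ be an open ball, and let $\varphi$ be a harmonic polynomial with $w^*\leq\varphi$ on $\partial B$. Given $\epsilon>0$, there is $R>0$ such that $w^*<\varphi+\epsilon$ on the $4R$-neighbourhood of $\partial B$. On this set, $(w_n-\varphi-\epsilon)_+$ tends to zero in $L_1$. By Lemma 5, for large $n$,

$$w_n\leq\varphi+2\epsilon\quad\text{a.e. on the $R$-neighbourhood of }\partial B .$$

Once $H_n\leq R$, Lemma 4 applies to $w_n-\varphi-2\epsilon$ on the $R$-neighbourhood of $B$. It shows that $w_n\leq\varphi+2\epsilon$ almost everywhere in $B$. Letting $n\to\infty$ and then $\epsilon\to0$, we obtain $w^*\leq\varphi$ in $B$.

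Every continuous function on $\partial B$ is a uniform limit of harmonic polynomials. Hence $w^*$ is subharmonic, and its distributional Laplacian is non-negative (Hörmander 1994, Section 3.2). Since $w=w^*$ almost everywhere, the proof is complete. □
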